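# On the Power of Restarting Louvain in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A network usually has several natural partitions, and a run of a local search algorithm such as Louvain returns only one of them. The usual remedy is to restart at random and keep the best output. Existing guarantees concern symmetric block models, and they say neither which partition wins when several compete nor how many restarts are needed.

We study both questions for Louvain's local moves, started from a random partition, in a general Stochastic Block Model of edge density $\rho=n^{-\alpha}$ with $0<\alpha<1/3$. The answers are governed by the modularity matrix divided by the *square roots* of the degrees. If its positive eigenvalues are $\lambda_1\ge\dots\ge\lambda_r$, a run with $\ell$ parts returns any given locally stable partition of the blocks with probability $\Omega(\rho^\gamma)$, where $\gamma=\frac{\ell-1}{2}\sum_{i\le r}(\lambda_i/\lambda_r-1)$. Hence polynomially many restarts maximize modularity exactly in every assortative block model.

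For two parts, we identify the typical output from the top eigenvector, under a condition on a differential equation. The exponent $\gamma$ is then exact when $r=2$, and it can be arbitrarily large. Changing an arbitrarily small constant fraction of the edges of the classic two-block model can make $n^{100}$ restarts all return the same cut, which is uncorrelated with the communities.

## 1 Introduction

A local search algorithm stops at the first local optimum that it meets. When there are several, its usefulness depends on how it divides its probability among them. A list of the local optima does not reveal this: the best one could be found in every other run, or once in exponentially many.

**Louvain from a random start.** The Louvain heuristic [6] clusters a graph by moving one vertex at a time so as to increase *modularity*. Cohen-Addad, Kosowski, Mallmann-Trenn and Saulpic [8] analyzed a version of it in the Stochastic Block Model with two symmetric communities, and showed that it finds them from a random start. Their key estimate is that a vertex leans towards its community with a bias of order $\Delta(p-q)/\sqrt{np}$. Here $\Delta$ is the current imbalance, and $p,q$ are the two edge probabilities.

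The denominator is the square root of the degree. In a symmetric model it only sets the speed of the algorithm. In a graph with several competing structures it differs from one vertex to another, and so it can decide which structure emerges first. This leads to our question: *which partition does Louvain find, and how many restarts does it need to find the others?*

### 1.1 Our Results

We consider $n$ vertices in $k$ blocks $V_1,\dots,V_k$ of sizes $\pi_in$. Two vertices of $V_i$ and $V_j$ are joined independently with probability $\rho W_{ij}$. The vector $\pi$ and the symmetric matrix $W$ are fixed and have positive entries, and $\rho=n^{-\alpha}$ for a fixed $\alpha\in(0,1)$. Put
$$w=W\pi,\qquad \bar w=\pi^\top w,\qquad \Pi=\operatorname{diag}(\pi),\qquad M=W-\frac{ww^\top}{\bar w},\qquad H=\operatorname{diag}(w)^{-1/2}M\Pi .$$
Thus $M$ is the modularity matrix of the blocks. The eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of $H$ are real, and one of them is zero. Let $r$ be the number of positive ones.

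The algorithm $\text{Louvain}_\ell$ gives every vertex a random label in $[\ell]$. It then repeatedly moves a random vertex to its best part. A labeling $s:[k]\to[\ell]$ of the blocks is *stable* if every block strictly prefers its own part:
$$\sum_{j:\,s(j)=s(i)}\pi_jM_{ij}>\sum_{j:\,s(j)=a}\pi_jM_{ij}\qquad\text{for all $i$ and all }a\ne s(i).$$
Our first result is that no stable labeling is out of reach.

**Theorem 1.1** (Every Stable Partition Is Found). *Let $\alpha<1/3$, let $\ell\ge2$, and let $s$ be stable. With high probability, the graph is such that a run of $\text{Louvain}_\ell$ outputs $s$ within $O(n\log^2n)$ steps with probability $\Omega(\rho^\gamma)$, where*
$$\gamma=\frac{\ell-1}{2}\sum_{i=1}^r\Big(\frac{\lambda_i}{\lambda_r}-1\Big).$$

Call the model *assortative* if $M_{ii}>0$ for all $i$, that is, if every block has more internal edges than its degrees predict.

**Corollary 1.2** (Restarts). *In an assortative model with $\alpha<1/3$ and $\ell\ge k$, the best of $\lceil\rho^{-\gamma}\log n\rceil$ runs of $O(n\log^2n)$ steps each has, with high probability, the maximum modularity among all partitions of the graph.*

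We next describe the typical output when $\ell=2$. Suppose that $\lambda_1$ is positive and simple, and consider the equation $z'=H\operatorname{erf}(z)$ in $\mathbb R^k$, with $\operatorname{erf}$ applied to each coordinate. Up to sign and time shift, exactly one solution leaves the origin at the fastest rate, along the top eigenvector. We call it the *principal trajectory*. It *selects* $s$ if $z_i\to+\infty$ when $s(i)=1$ and $z_i\to-\infty$ when $s(i)=2$.

**Theorem 1.3** (The Typical Cut). *Suppose that the principal trajectory selects a stable labeling $s$. With high probability, the graph is such that the probability that $\text{Louvain}_2$ outputs a cut other than that of $s$ is*

- *$o(1)$, if $\alpha<1/2$;*
- *$O(\rho^{(\lambda_1/\lambda_2-1)/2})$, if $\alpha<1/3$ and $\lambda_2>0$;*
- *$n^{-\omega(1)}$, if $\alpha<1/3$ and $\lambda_2=0$.*

When $r=2$, Theorems 1.1 and 1.3 match: every other stable cut has probability $\Theta(\rho^\gamma)$. When $r=1$, the hypothesis holds as soon as a stable cut exists (Section 4.2). This covers every two-block model with $W_{11}W_{22}>W_{12}^2$, whatever the sizes of the blocks.

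Finally, the selected cut can be nearly worthless.

**Theorem 1.4** (Decoy). *Fix $\theta\in(0,1)$, $\varepsilon,D>0$ and $\alpha<1/3$. There is a block model, coupled with the symmetric two-community model with $p=(1+\theta)\rho$ and $q=(1-\theta)\rho$, for which the following hold with high probability.*

1. *The two graphs differ in at most an $\varepsilon$ fraction of their edges, and the cut between the communities has modularity at least $\theta/2-\varepsilon$.*
2. *On the new graph, $n^D$ independent runs of $\text{Louvain}_2$ all output the same cut. This cut halves each community and has modularity at most $\varepsilon$.*

### 1.2 Comparison to Previous Work

Local search for a planted bisection was analyzed by Jerrum and Sorkin [13] and by Carson and Impagliazzo [7]. The cold start theorem of [8] assumes $(p-q)/\sqrt p\gtrsim n^{-1/6+\varepsilon}$. For a fixed ratio $p/q$, this is our range $\alpha<1/3$. A parallel algorithm for $k$ symmetric blocks, which keeps its parts balanced, is given in [9]. These works treat symmetric models and aim at a single target partition.

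Bickel and Chen [5] gave conditions under which the modularity optimum is close to the planted partition. Recently, Bhamidi et al. [4] proved that modularity has the overlap gap property for $k\ge3$ symmetric blocks, because of decoy partitions that merge two blocks. They deduced that a related Markov chain mixes exponentially slowly. Corollary 1.2 shows that, at our densities, such barriers cost only polynomially many restarts in every assortative model. In their model $\gamma=0$, so $\text{Louvain}_k$ outputs the planted partition, and each decoy, with probability bounded away from zero. Other algorithms recover general block models at much lower densities [1]; our subject is the behavior of Louvain.

Spectral methods based on modularity go back to Newman [16], and normalizations by powers of the degrees are studied in [17]. In those works the normalization is a design choice. Here it is imposed by the dynamics.

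We borrow several ideas from other areas. Kifer [14] showed that a weakly perturbed flow typically leaves an equilibrium along the top eigendirection. Exponents of the form $\sum_i(\lambda_i/\lambda_j-1)$ were obtained by Bakhtin and Chen [2] for atypical exits of diffusions from a smoothly linearizable repelling point with simple eigenvalues. Our Lemmas 4.4 and 4.5 are versions of that phenomenon, which we prove directly because those hypotheses need not hold here. Our limit equation is a perturbed best response dynamic [12], and Lemma 4.2 adapts the cone and tracking arguments used for inertial manifolds [10]. The Gaussian approximation of a single move and the use of read-2 concentration come from [8].

Two steps are new. We show that the limit flow reaches *every* stable partition from the origin. We also compare Louvain with a Gaussian process accurately enough to transfer all polynomially small probabilities.

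### 1.3 Roadmap

Section 2 defines the algorithm and the quantity that we track. Section 3 treats a start that already leans towards a stable labeling. Section 4 treats the random start and proves Theorem 1.1, Corollary 1.2 and Theorem 1.3. Section 5 proves Theorem 1.4. The lemmas are proved in the supplementary material.

## 2 Preliminaries and Notations

Let $d=\rho n$ and $\delta=d^{-1/2}$. Constants $c,C$ do not depend on $n$, and $\tilde O$ hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

**The algorithm.** Let $G$ have adjacency matrix $A$ and $m$ edges. The modularity of a labeling $x$ of the vertices is
$$\operatorname{mod}(x)=\frac1{2m}\sum_{u,v:\,x_u=x_v}\Big(A_{uv}-\frac{\deg(u)\deg(v)}{2m}\Big).$$
Let $B$ be the matrix of the summands, with its diagonal set to zero, and let $\mathbf 1_a$ be the indicator vector of label $a$. The *score* of $a$ at $u$ is $(B\mathbf 1_a)_u$. Moving $u$ changes the modularity by the difference of the two scores, divided by $m$. The *best label* of $u$ is its current label if that has the maximum score, and otherwise the first label of maximum score.

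$\text{Louvain}_\ell$ starts from independent uniform labels in $[\ell]$. In each *step*, a uniformly random vertex takes its best label. The output is the local optimum at which the labels stop changing.

As in [8], we start from a random partition instead of singletons, and we do not contract parts. We use single moves instead of swaps, since the parts need not have equal sizes.

**Imbalance and field.** Let $\chi(a)=e_a-\frac1\ell\mathbf 1\in\mathbb R^\ell$. The *imbalance* $Y$ and the *field* $Z$ of a labeling are the $k\times\ell$ matrices given by
$$Y_i=\frac{\sqrt d}{|V_i|}\sum_{u\in V_i}\chi(x_u),\qquad Z=HY .$$
Put $\bar B_{uv}=\rho M_{ij}$ for $u\in V_i$ and $v\in V_j$. Since $M\pi=0$,
$$(\bar B\mathbf 1_a)_u=\sqrt{dw_i}\;Z_i(a)\qquad(u\in V_i).\tag{1}$$
So the field is the mean score, measured in units of the noise.

The map $H$ is self-adjoint for the inner product $\langle Z,Z'\rangle=\sum_i\pi_i\sqrt{w_i}\,Z_i\cdot Z_i'$, whose norm we write $|Z|$. The field lies in the space $E$, the image under $H$ of the matrices with zero row sums. On $E$ the map $H$ is invertible. We write $E=E_+\oplus E_-$ for its positive and negative subspaces, and $P_\pm$ for the orthogonal projections. The eigenvalues on $E_+$ are $\lambda_1,\dots,\lambda_r$, each repeated $\ell-1$ times.

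The following hold w.o.p. (SuppMat A):
$$\|B-\bar B\|=O(\sqrt d),\qquad \max_j\|(B-\bar B)\mathbf 1_{V_j}\|_\infty=\tilde O(\sqrt d),\qquad 2m=(1+O(\delta))\,nd\bar w.\tag{2}$$

## 3 Warm Start

For a labeling $s$ of the blocks, define the *margin*
$$\mu_s(Z)=\min_{i,\;a\ne s(i)}\big(Z_i(s(i))-Z_i(a)\big).$$
If $X_s$ has rows $\chi(s(i))$, then $s$ is stable exactly when $\mu_s(HX_s)>0$. The *trap* of $s$ is $\mathcal T_s=\{Z\in E:\mu_s(Z)>R\}$, where $R$ is a large constant. Inside the trap, most vertices prefer the label given by $s$, and their moves increase the margin.

**Lemma 3.1** (proved in SuppMat B). *Assume (2), let $s$ be stable, and let $R$ be large enough. From any labeling whose field lies in $\mathcal T_s$, w.o.p. $\text{Louvain}_\ell$ stops at $s$ within $2n\log^2n$ steps.*

The next lemma shows that the global optimum is one of these targets.

**Lemma 3.2** (proved in SuppMat B). *Assume (2). In an assortative model with $\ell\ge k$ and $n$ large, every partition of maximum modularity is given by a stable labeling.*

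By Hoeffding's inequality, a random start lies in a trap with probability only $\exp(-\Omega(1/\rho))$. To obtain a polynomial bound, we must let the algorithm carry the field there.

## 4 Cold Start

Here is the idea. The initial field has size about $\sqrt\rho$. Its component along an eigenvalue $\lambda_i$ grows like $e^{\lambda_i\tau}$, so the top eigenvalue normally wins. The slowest direction needs time $t=\log(1/\rho)/(2\lambda_r)$ to reach constant size. A faster direction stays bounded until then only if it starts in a window of width about $e^{-\lambda_it}$, which has probability about $\rho^{(\lambda_i/\lambda_r-1)/2}$. The product of these probabilities is $\rho^\gamma$.

There are two difficulties. First, tuning the growing directions must be enough to reach any trap. Second, the windows can be far narrower than the effect of moving one vertex, so a fluid limit cannot see them.

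### 4.1 The Probability of a Move

Let $g\sim\mathcal N(0,I_\ell/\ell)$, and let $\varphi_a(z)$ be the probability that $z+g$ has its largest coordinate at $a$. Put
$$\kappa_i=\Big(w_i\Big/\sum_j\pi_jW_{ij}(1-\rho W_{ij})\Big)^{1/2}=1+O(\rho).$$
On vectors with zero sum, $D\varphi(0)=c_\ell I$ for a constant $c_\ell>0$ (SuppMat A). We set $\psi=(\varphi-\frac1\ell\mathbf 1)/c_\ell$, and we call $N=n/(c_\ell\sqrt d)$ steps one unit of time.

**Lemma 4.1** (proved in SuppMat C). *W.o.p. over the graph and the run, the following holds throughout the first $N\log^2n$ steps, for all $i,a,b$. The fraction of $V_i$ with current label $b$ and best label $a$ is $\varphi_a(\kappa_iZ_i)/\ell+\tilde O(\delta)$.*

Let $\varepsilon_n=n^{-\omega(1)}$ be the failure probability in this lemma. Call $G$ *good* if it satisfies (2) and the failure probability given $G$ is at most $\sqrt{\varepsilon_n}$. By Markov's inequality, $G$ is good w.o.p. **From now on we fix a good graph**, and all probabilities refer to the run.

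By Lemma 4.1, the drift of $Z$ per unit of time is $F_\rho(Z)+\tilde O(\delta)$, where $F_\rho(Z)$ is $H$ times the matrix with rows $\psi(\kappa_iZ_i)$. Setting $\rho=0$ gives the limit equation
$$Z'=F(Z):=H\psi(Z),\qquad Z\in E,\tag{3}$$
with $\psi$ applied to each row. Its linearization at $0$ is $H$. For $\ell=2$, its first column is the equation of Section 1.1, up to a rescaling of space and time.

As $\mu_s(Z)\to\infty$, we have $F(Z)\to HX_s/c_\ell$. We therefore take $R$ so large that every solution in the trap of a stable labeling stays there, with a margin that increases at a rate bounded away from zero.

### 4.2 From the Origin to Every Trap

**Lemma 4.2** (proved in SuppMat C). *For every stable $s$, some solution of (3) tends to $0$ as $\tau\to-\infty$ and enters $\mathcal T_s$.*

The proof uses the indefinite quadratic form $\langle Z,H^{-1}Z\rangle$, which never decreases along the difference of two solutions. This lets us shadow a solution inside the trap by one that comes from the origin.

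If $\ell=2$ and $r=1$, the unstable manifold of the origin is a single curve. Lemma 4.2 then shows that the principal trajectory selects any stable cut, as claimed in Section 1.1.

### 4.3 From Field $\sqrt\rho$ to a Trap

Let $h=\lfloor N/\log^7n\rfloor/N$ and $\sigma=\sqrt{h/N}$. The *grid times* are the multiples of $h$ in $[0,\log^2n]$. The ratio $\sigma/\sqrt\rho$ is polynomially small in $n$. So is $\delta/\sqrt\rho$ when $\alpha<1/2$, and so is $\delta/\sigma$ when $\alpha<1/3$.

A *trajectory* is a right-continuous path $\xi$ in $E$ that follows the flow $\Phi$ of $F_\rho$, except for jumps at positive grid times. It is determined by its values at the grid times, so the field of a run defines a trajectory. We use three further terms.

- A trajectory is *tame* if $|\xi(0)|\le\sqrt\rho\log n$ and its jumps have total norm at most $\sqrt\rho/\log n$.
- It *escapes to $s$* if there are grid times $t\le t'\le t+\sqrt{\log n}$ such that $|\xi|\le h^2/2$ on $[0,t]$ and $\mu_s(\xi(t'))>R+1$.
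- The *Gaussian trajectory* starts at $\sqrt\rho\,\Gamma_0$ and has jumps $\sigma\Gamma_1,\sigma\Gamma_2,\dots$. The $\Gamma_j$ are independent centered Gaussian vectors in $E$, with fixed nondegenerate covariances given in SuppMat C. It is tame w.o.p.

**Lemma 4.3** (proved in SuppMat C). *If $\alpha<1/2$, the trajectory of the field is tame w.o.p. If $\alpha<1/3$, the run can be coupled with a trajectory $\hat\xi$ such that:*

1. *for every set of trajectories, its probabilities under $\hat\xi$ and under the Gaussian trajectory agree up to a factor $e$ and an additive $n^{-\omega(1)}$;*
2. *w.o.p., if $\hat\xi$ escapes to $s$, then the field enters $\mathcal T_s$.*

The point of the proof is to absorb the approximation errors into the Gaussian noise by a change of measure, before the flow can amplify them. It remains to study the Gaussian trajectory.

**Lemma 4.4** (proved in SuppMat C). *For every stable $s$, the Gaussian trajectory escapes to $s$ with probability $\Omega(\rho^\gamma)$.*

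**Lemma 4.5** (proved in SuppMat C). *In the setting of Theorem 1.3, let $\bar s$ be $s$ with its labels exchanged, and let $v\in E$ be a unit top eigenvector.*

1. *Let $0<\lambda<\lambda_1$ with $\lambda\ge\lambda_2$. The Gaussian trajectory escapes to $s$ or $\bar s$, except with probability $O(\rho^{(\lambda_1/\lambda-1)/2})$.*
2. *For fixed $\varepsilon>0$ and large $n$, every tame trajectory with $|\langle\xi(0),v\rangle|\ge\varepsilon(|\xi(0)|+\sqrt\rho)$ escapes to $s$ or $\bar s$.*

### 4.4 From a Trap to Convergence

*Proof of Theorem 1.1 and Corollary 1.2.* By Lemmas 4.3 and 4.4, the field enters $\mathcal T_s$ within $N\log^2n=o(n)$ steps with probability $\Omega(\rho^\gamma)$. Lemma 3.1 completes the run. On a good graph this holds for all stable labelings, and by Lemma 3.2 one of them is optimal. All the restarts miss it with probability $n^{-\Omega(1)}$. ∎

*Proof of Theorem 1.3.* For $\alpha<1/3$, combine Lemmas 4.5(1), 4.3 and 3.1. Take $\lambda=\lambda_2$ if $\lambda_2>0$, and take $\lambda$ arbitrarily small otherwise.

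For $\alpha<1/2$, the field is itself tame w.o.p., and $Z(0)/\sqrt\rho$ converges in law to a nondegenerate Gaussian in $E$. The condition of Lemma 4.5(2) therefore has a limiting probability that tends to $1$ as $\varepsilon\to0$. Lemma 3.1 again completes the run. ∎

## 5 A Decoy Cut

*Proof of Theorem 1.4.* We use eight blocks. Block $i$ has a community $c_i=\pm1$, a second sign $c_i'=\pm1$, and a type, *ordinary* or *hub*. Within each type the four sign patterns have equal sizes. Fix a rational $x>0$ and a large integer $L$, and let the hubs form a fraction $4x/L^3$ of the vertices. Set
$$W_{ij}=g_ig_j+\theta c_ic_j+f_if_jc_i'c_j',\qquad (g_i,f_i)=\begin{cases}(1,\;1/L)&\text{for ordinary blocks,}\\ (L^2,\;L^2/2)&\text{for hubs.}\end{cases}$$
All entries are positive for large $L$. As $L\to\infty$, we have $\bar g=\sum\pi_ig_i\to1$ and $\bar f=\sum\pi_if_i\to0$. Hence
$$\sum_{i,j}\pi_i\pi_j\,|W_{ij}-1-\theta c_ic_j|\le\bar g^2-1+\bar f^2\to0,$$
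and coupling the graphs edge by edge gives the claim on the edges.

Here $w_i=\bar gg_i$ and $M_{ij}=\theta c_ic_j+f_if_jc_i'c_j'$. Both cuts $c$ and $c'$ are stable: the two sums in the definition are $\pm\theta/2$ for $c$, and $\pm f_i\bar f/2$ for $c'$. By (4) below, their modularities are $\theta/(2\bar g^2)+o(1)$ and $\bar f^2/(2\bar g^2)+o(1)$.

The matrix $H$ has rank two. It has eigenvectors $(c_i/\sqrt{w_i})_i$ and $(f_ic_i'/\sqrt{w_i})_i$, with eigenvalues
$$\theta\sum_i\frac{\pi_i}{\sqrt{w_i}}\to\theta\qquad\text{and}\qquad\sum_i\frac{\pi_if_i^2}{\sqrt{w_i}}\to x .$$
If $z_i=y\,f_ic_i'/\sqrt{w_i}$, then $\sum_j\pi_jc_j\operatorname{erf}(z_j)=0$ by symmetry, so this line is invariant. On it, $y'=\sum_j\pi_jf_j\operatorname{erf}(yf_j/\sqrt{w_j})$, so every positive $y$ tends to infinity. For $x>\theta$ and large $L$, the principal trajectory therefore selects $c'$.

Choose $x$ with $\alpha(x/\theta-1)/2>D$, and then choose $L$ large. Theorem 1.3 and a union bound over the runs finish the proof. ∎

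For $x<\theta$, the same argument shows that the communities are selected. So for large $L$ the output switches at $x=\theta$. If $M\Pi$ were normalized by $\operatorname{diag}(w)^{-b}$, the decoy eigenvalue would be $(1+o(1))xL^{1-2b}+O(L^{-2})$. Neither the plain modularity matrix ($b=0$) nor the normalized one ($b=1$) predicts the switch.

## 6 Broader Impact

Agreement between independent runs is often read as evidence that a clustering is right. Theorem 1.4 shows that unanimous runs can be wrong, because the algorithm favors the structure that grows fastest, even when its modularity is tiny. Corollary 1.2 gives a number of restarts that overcomes this bias.

Our results have limits. The number of blocks is fixed, the degrees are polynomial, and the start is a random partition. We prove that $\gamma$ is exact only for $\ell=r=2$, under the hypothesis of Theorem 1.3. We do not describe the typical output when that hypothesis fails.

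---

# Supplementary Material

## A Tools and Basic Properties

Besides the inequalities of Chernoff, Azuma, Freedman, Berry–Esseen and Gronwall, we use three results.

**Theorem A.1** ([3]). *Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$. If the variances in each row sum to at most $b$, then $\mathbb P[\|X\|\ge C\sqrt b+t]\le ne^{-t^2/C}$.*

**Theorem A.2** ([11]). *Consider at most $n$ indicators that are functions of independent variables, where each variable affects at most two indicators. Their sum deviates from its mean by $t$ or more with probability at most $2e^{-t^2/n}$.*

**Theorem A.3** (from [15]). *A multinomial vector with at most $n$ trials and a fixed number of cells can be coupled with a Gaussian vector of the same mean and covariance, so that they differ by more than $C\log n+t$ with probability at most $Ce^{-ct}$.*

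**Proof of (2).** By Theorem A.1, $\|A-\mathbb EA\|=O(\sqrt d)$ w.o.p. The degree vector $A\mathbf 1$ is then within Euclidean distance $O(\sqrt{dn})$ of the vector with entries $dw_i$. This gives the estimate for $m$. It also shows that the matrix $(\deg(u)\deg(v)/2m)$ is within $O(\sqrt d)$, in operator norm, of $(\rho w_iw_j/\bar w)$, which gives the first bound. The second holds because, w.o.p., every vertex has within $\sqrt d\log n$ of its expected number of neighbors in every block. ∎

Consider a partition into any number of parts, and let $y_i(a)$ be the fraction of $V_i$ in part $a$. Since $\sum_a\|\mathbf 1_a\|^2=n$, (2) implies
$$\operatorname{mod}=\frac1{\bar w}\sum_{i,j}\pi_i\pi_jM_{ij}\;y_i\cdot y_j+O(\delta).\tag{4}$$

**Properties of $\psi$.** The map $\varphi$ is a Gaussian convolution of a bounded function, so it is smooth and all its derivatives are bounded. By symmetry, $D\varphi(0)$ is a scalar $c_\ell$ on zero-sum vectors. Gaussian integration by parts gives $(\ell-1)c_\ell=\ell\,\mathbb E\max_ag_a>0$.

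Moreover, $\varphi$ is the gradient of the convex function $z\mapsto\mathbb E\max_a(z_a+g_a)$. Hence $\psi$ is monotone:
$$(z-z')\cdot(\psi(z)-\psi(z'))\ge0 .$$
For $Z\ne0$, the function $t\mapsto\langle Z,\psi(tZ)\rangle$ is thus nondecreasing, with value $0$ and derivative $|Z|^2$ at $t=0$. By compactness, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that
$$\langle Z,\psi(Z)\rangle\ge c_\varepsilon|Z|\qquad\text{whenever }|Z|\ge\varepsilon.\tag{5}$$

## B Proofs of Section 3

Call $u\in V_i$ *wrong* if $x_u\ne s(i)$. Call it *misled* if $s(i)$ is not its unique label of maximum score. We first record a bound that holds for any number of parts:

$(\ast)$ *Suppose that, at every vertex, the $\bar B$-score of the label given by $s$ exceeds all others by $\Omega(d)$. Then $\#\text{misled}\le C\,\#\text{wrong}/d$.*

Indeed, let $\mathbf 1_a^s$ be the indicator of label $a$ under $s$. By (2), $(B-\bar B)\mathbf 1_a^s$ has entries $o(d)$. So a misled $u$ satisfies $|((B-\bar B)(\mathbf 1_a-\mathbf 1_a^s))_u|=\Omega(d)$ for some $a$. The squares of these quantities, over all $u$ and $a$, sum to at most $2\|B-\bar B\|^2\,\#\text{wrong}$. This proves $(\ast)$.

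*Proof of Lemma 3.1.* Let $\mu_*=\mu_s(HX_s)>0$, and let $\mu$ be the current margin. If $\mu>0$, then by (1) a misled $u\in V_i$ has $|((B-\bar B)\mathbf 1_a)_u|\ge\mu\sqrt{dw_i}/2$ for some $a$. By (2), there are $O(n/\mu^2)$ misled vertices. The expected change of $Y$ in one step is therefore
$$\frac{\sqrt d}{n}\Big(X_s-\frac Y{\sqrt d}+O(\mu^{-2})\Big).$$

Consider any gap $\Delta=Z_i(s(i))-Z_i(a)$ with $a\ne s(i)$. Its increments are $O(\sqrt d/n)$. For large $R$, their conditional mean is at least $\mu_*\sqrt d/(2n)$ whenever $\mu\ge R/2$ and $\Delta\le\mu_*\sqrt d/4$.

By Azuma's inequality, the martingale part of $\Delta$ falls by more than $1+\mu_*\sqrt d\,t/(4n)$ over a given interval of $t$ steps with probability $e^{-\Omega(n/\sqrt d)}$. So w.o.p. this happens for no gap and no interval within the first $n^2$ steps. On that event, every gap satisfies
$$\Delta_t\ge\min\Big(R+\frac{\mu_*\sqrt d\,t}{4n},\;\frac{\mu_*\sqrt d}4\Big)-2\qquad(t\le n^2).$$
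To see this, consider the first violation. Apply the drift bound from just after the last time that this gap exceeded $\mu_*\sqrt d/4$, or from time $0$ if it never did.

Hence $\mu=\Omega(\sqrt d)$ from step $n$ to step $n^2$, and $(\ast)$ applies. A visited vertex is wrong afterwards only if it was misled. As long as $(\ast)$ applies, the expected number of wrong vertices thus shrinks by a factor $1-1/(2n)$ per step. After $n\log^2n$ further steps, it is zero w.o.p. Then no vertex is misled, and the algorithm has stopped. ∎

*Proof of Lemma 3.2.* Take an optimal partition, with fractions $y_i(a)$. Send each whole block $i$ to part $a$ with probability $y_i(a)$, independently. This raises the expectation of the sum in (4) by $\sum_i\pi_i^2M_{ii}(1-\|y_i\|^2)$. By optimality, $1-\|y_i\|^2=O(\delta)$ for all $i$. So all but an $O(\delta)$ fraction of $V_i$ lies in one part $s(i)$.

There are finitely many partitions of the blocks, so for large $n$ the labeling $s$ maximizes the sum in (4) among them. Put $S_i(a)=\sum_{j:s(j)=a}\pi_jM_{ij}$. Moving block $i$ to another part $a$, possibly empty, changes that sum by
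$$2\pi_i\big(S_i(a)-S_i(s(i))+\pi_iM_{ii}\big)\le0 .$$
Since $M_{ii}>0$, the labeling $s$ is stable, and the optimal partition satisfies the hypothesis of $(\ast)$. At an optimum every wrong vertex is misled. Thus $\#\text{wrong}\le C\,\#\text{wrong}/d$, and no vertex is wrong. ∎

## C Proofs of Section 4

*Proof of Lemma 4.1.* Fix the initial labels and the sequence of visited vertices, which are independent of $G$. A *class* is the set of vertices with a given block and a given initial label. We may assume that the classes have sizes $\pi_in/\ell+O(\sqrt n\log n)$. Then $Y=\tilde O(1)$ throughout the first $N\log^2n$ steps.

**Guessing the volumes.** The scores depend on the whole graph through the volumes $\operatorname{vol}_a=\sum_{x_v=a}\deg(v)$. To remove this dependence, we guess the $\ell$ initial volumes. We run the algorithm with the guessed values, using their sum as $2m$ and updating them with the true degrees of the vertices that move. W.o.p. the true initial volumes are within $n$ of their means. There are $O(n^\ell)$ such guesses, so by a union bound it suffices to treat one guess and one step.

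Let $S$ be the set of vertices visited so far, so that $|S|=\tilde O(\delta n)$. The current labeling is now a function of the edges meeting $S$, and we condition on these edges. Since $S$ is a fixed set, w.o.p. they have the following properties:

- every vertex has within $\sqrt d\log n$ of its expected number of neighbors in $S$;
- every vertex of $S$ has within $\sqrt d\log n$ of its expected number of neighbors in $\mathcal C\setminus S$, for every class $\mathcal C$;
- the submatrix of $A-\mathbb EA$ between $S$ and its complement has norm $O(\sqrt d)$.

**The score of an unvisited vertex.** These properties give
$$\operatorname{vol}_a=nd\bar w/\ell+n\sqrt d\,(w^\top\Pi Y)(a)+\tilde O(n),\qquad 2m=nd\bar w+O(n).$$
Let $u\in V_i\setminus S$. Conditionally, $\deg(u)=dw_i+\tilde O(\sqrt d)$ w.o.p., and then
$$\frac{\deg(u)\operatorname{vol}_a}{2m}=\frac{\deg(u)}\ell+\sqrt d\,\frac{w_i}{\bar w}(w^\top\Pi Y)(a)+\tilde O(1).$$
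Let $\operatorname{old}_u(a)$ and $\operatorname{fresh}_u(a)$ be the sums of $A_{uv}-\mathbb EA_{uv}$ over the vertices $v$ with label $a$ that lie in $S$ and outside $S$, respectively. Up to a term that does not depend on $a$, the score of $a$ at $u$ is
$$\sqrt{dw_i}\,Z_i(a)+\operatorname{old}_u(a)+\operatorname{fresh}_u(a)+\tilde O(1).$$

The $\ell$ variables $\operatorname{fresh}_u(a)$ are independent. Each is a sum of independent centered indicators, with variance $(1+\tilde O(\delta))\,dw_i/(\ell\kappa_i^2)$. The event that $a$ beats every other label by a prescribed amount is monotone in each of these variables. By Berry–Esseen, we may replace them by Gaussians one at a time, at a cost of $O(\delta)$ each. Since $\varphi$ is Lipschitz,
$$\mathbb P[\text{the best label of $u$ is }a]=\varphi_a(\kappa_iZ_i+o_u)+\tilde O(\delta),\qquad o_u=\frac{\kappa_i\operatorname{old}_u}{\sqrt{dw_i}} .$$

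**Averaging.** Over $u\in\mathcal C\setminus S$, the mean of $o_u$ is $\tilde O(|S|/n)$ by the second property. The mean of $\|o_u\|^2$ is $O(|S|/n)$ by the third. A second-order Taylor expansion shows that the mean of the probabilities above is $\varphi_a(\kappa_iZ_i)+\tilde O(\delta)$.

Each unexposed edge affects the best labels of its two endpoints only. By Theorem A.2, the number of vertices of $\mathcal C\setminus S$ with best label $a$ is w.o.p. within $\sqrt n\log n$ of its mean. The vertices of $S$ change the fractions by $\tilde O(\delta)$. ∎

*Proof of Lemma 4.2.* Let $Q(Z)=\langle Z,H^{-1}Z\rangle$ on $E$. It is positive definite on $E_+$ and negative definite on $E_-$. For two solutions of (3), the monotonicity of $\psi$ gives
$$\frac{d}{d\tau}Q(Z-\tilde Z)=2\langle Z-\tilde Z,\;\psi(Z)-\psi(\tilde Z)\rangle\ge0.\tag{6}$$
Let $\tilde Z$ be the solution started at a large multiple of $HX_s$. It lies in $\mathcal T_s$ for $\tau\ge0$, and its margin tends to infinity.

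**Finite horizon.** Fix an integer $j\ge1$. For $p\in E_+$, let $\Theta(p)=P_+Z(j)$, where $Z$ is the solution with $Z(-j)=p$. By (6),
$$C|\Theta(p)-\Theta(p')|^2\ge Q(p-p')\ge c|p-p'|^2 .$$
So $\Theta:E_+\to E_+$ is injective and has closed image. By invariance of domain it is onto. Choose the solution $Z^j$ with $Z^j(-j)\in E_+$ and $P_+Z^j(j)=P_+\tilde Z(j)$. Comparing it with the zero solution and with $\tilde Z$ in (6), we obtain
$$Q(Z^j)\ge0\ \text{ on }[-j,j],\qquad Q(Z^j-\tilde Z)\le0\ \text{ on }[0,j].\tag{7}$$

**Compactness.** Let $L=|Z^j(0)|$, and suppose that $L\ge2$. The second inequality in (7) gives $Q(Z^j(0))\le CL$.

Solutions have speed at most a constant $C_0$. If $j\ge L/(2C_0)$, then $|Z^j|\ge L/2$ on $[-L/(2C_0),0]$, so (5) and (6) give $Q(Z^j(0))\ge cL^2$. Otherwise $|Z^j(-j)|\ge L/2$, and again $Q(Z^j(0))\ge Q(Z^j(-j))\ge cL^2$. Hence $L$ is bounded independently of $j$.

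A subsequence therefore converges to a solution $Z$ that satisfies (7) with $j=\infty$. By (6),
$$\int_{-\infty}^0\langle Z,\psi(Z)\rangle\,d\tau<\infty,\qquad\int_0^\infty\langle Z-\tilde Z,\psi(Z)-\psi(\tilde Z)\rangle\,d\tau<\infty.\tag{8}$$
The first bound, together with (5) and the bounded speed, shows that $Z\to0$ as $\tau\to-\infty$.

**Entering the trap.** Suppose that $Z$ never enters $\mathcal T_s$. At each time there are then $i$ and $b\ne s(i)$ with $Z_i(s(i))-Z_i(b)\le R$. Let $a$ and $\tilde a$ be the random labels that maximize $Z_i+g$ and $\tilde Z_i+g$. Then
$$\begin{aligned}(Z_i-\tilde Z_i)\cdot(\varphi(Z_i)-\varphi(\tilde Z_i))&=\mathbb E\big[(Z_i+g)(a)-(Z_i+g)(\tilde a)\big]+\mathbb E\big[(\tilde Z_i+g)(\tilde a)-(\tilde Z_i+g)(a)\big]\\&\ge\mu_s(\tilde Z)\,\mathbb P[a\ne s(i)]-2\,\mathbb E\|g\|_\infty .\end{aligned}$$
Here $\mathbb P[a\ne s(i)]\ge\mathbb P[g_1-g_2>R]>0$, and the other rows contribute nonnegative terms. So the second integrand in (8) tends to infinity, which is a contradiction. ∎

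*Proof of Lemma 4.3.* Let $z_j$ be the field at time $jh$, and call the steps between two consecutive grid times a *round*. There are $J=O(h^{-1}\log^2n)$ rounds.

A step is described by a triple $(i,b,a)$: the block, the old label and the new label. It changes $Z$ by $(c_\ell N\pi_i)^{-1}He_i(\chi(a)-\chi(b))^\top$. Since $G$ is good, w.o.p. the conditional law of every triple is $\pi_i\varphi_a(\kappa_iZ_i)/\ell+\tilde O(\delta)$.

**One round.** Let $\mathcal M_{j+1}$ be the sum of the martingale differences of $Z$ in round $j+1$. By Azuma's inequality, all their partial sums have norm at most $\sigma\log n$ w.o.p. By Gronwall's inequality, $Z$ stays within $O(\sigma\log n)+\tilde O(\delta)$ of the flow during the round, and
$$z_{j+1}=\Phi_h(z_j)+\mathcal M_{j+1}+O(h\sigma\log n)+\tilde O(\delta).\tag{9}$$
So the jumps have total norm $\tilde O(\sigma+\delta)$. Also $|z_0|\le\sqrt\rho\log n$ w.o.p. This proves tameness for $\alpha<1/2$. From now on let $\alpha<1/3$, so that the last term of (9) is absorbed by the one before it.

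**Gaussian noise.** At each step, draw an *ideal triple* whose conditional law is $\pi_i/\ell^2$, coupled maximally with the true one. The ideal triples are i.i.d., and each is independent of the past. The changes of $Z$ that they would cause are centered and span $E$. Write their covariance as $\Sigma/N^2$.

By Theorem A.3, the sum of these changes over round $j+1$ equals $\sigma\Gamma_{j+1}+O(\log^2n/N)$ w.o.p. Here $\Gamma_{j+1}\sim\mathcal N(0,\Sigma)$ is independent of all earlier rounds. The same theorem, applied to the initial labels in each block, gives $z_0=\sqrt\rho\,\Gamma_0+O(\log^2n/N)$. The covariance of $\Gamma_0$ is that of $z_0/\sqrt\rho$, which is fixed and nondegenerate on $E$.

Suppose that $|z_j|\le h^2$. Then $|Z|=O(h^2)$ during the next round, so at each step the two triples differ with probability $O(h^2)$. The difference between $\mathcal M_{j+1}$ and the ideal sum is thus a martingale with increments $O(1/N)$ and predictable variance $O(h^2\sigma^2)$. By Freedman's inequality, it is $O(h\sigma\log n)$ w.o.p.

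Define errors $\epsilon_j$ by
$$z_0=\sqrt\rho\,\Gamma_0+\sigma\epsilon_0,\qquad z_{j+1}=\Phi_h(z_j)+\sigma(\Gamma_{j+1}+\epsilon_{j+1}),$$
and put $\eta=Ch\log n$. We have shown that w.o.p. $|\epsilon_0|\le\eta$, that $|\epsilon_{j+1}|\le\eta$ whenever $|z_j|\le h^2$, and that every $\epsilon_j$ is $O(\log n)$.

**Change of measure.** Let $\zeta_j=z_j-\sigma\epsilon_j$ and $\vartheta_j=(\Phi_h(z_j)-\Phi_h(\zeta_j))/\sigma$. Then $|\vartheta_j|\le2|\epsilon_j|$, and
$$\zeta_0=\sqrt\rho\,\Gamma_0,\qquad\zeta_{j+1}=\Phi_h(\zeta_j)+\sigma(\Gamma_{j+1}+\vartheta_j).$$
The shift $\vartheta_j$ is known before round $j+1$ begins. Define $\hat\xi$ by the same recursion, with $\vartheta_j$ replaced by $\hat\vartheta_j=\vartheta_j\mathbf 1[|\vartheta_j|\le2\eta]$. Under the measure with density
$$\mathcal L=\exp\Big(-\sum_j\langle\Sigma^{-1}\hat\vartheta_j,\;\Gamma_{j+1}+\hat\vartheta_j/2\rangle\Big),$$
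$\hat\xi$ has exactly the law of the Gaussian trajectory. Moreover, $\sum_j|\hat\vartheta_j|^2\le4J\eta^2=O(\log^{-3}n)$. So under either measure $|\log\mathcal L|\le1$, except with probability $e^{-\Omega(\log^3n)}$. This proves item 1.

For item 2, suppose that $|\hat\xi|\le h^2/2$ on $[0,t]$. By induction, at every grid time $jh\le t$ we have $\hat\xi(jh)=\zeta_j$, $|z_j-\zeta_j|\le\sigma\eta$ and $|z_j|\le h^2$. After time $t$, both trajectories have jumps $O(\sigma\log n)$. Until time $t+\sqrt{\log n}$ they therefore differ by at most $\tilde O(\sigma)e^{C\sqrt{\log n}}=o(1)$. ∎

**An integral equation.** The last two proofs use the following description of trajectories. Write $F_\rho(Z)=HZ+f(Z)$, where $f(0)=0$ and $\|Df(Z)\|\le C(|Z|+\rho)$. Put $\mathcal G(\tau)=e^{\tau H}P_-$ for $\tau\ge0$, and $\mathcal G(\tau)=-e^{\tau H}P_+$ for $\tau<0$. Since $H$ is invertible on $E$, the function $\|\mathcal G\|$ is integrable.

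Let $\nu$ be the measure whose atoms are the jumps. By variation of constants, $\xi$ is a trajectory on $[0,t]$ with these jumps, with $P_+\xi(t)=p$ and with $P_-\xi(0)=y$, if and only if
$$\xi(\tau)=e^{(\tau-t)H}p+e^{\tau H}y+\int_0^t\mathcal G(\tau-\tau')\big(f(\xi(\tau'))\,d\tau'+\nu(d\tau')\big).\tag{10}$$
Below, $\beta>0$ is a sufficiently small constant. Over a bounded time, a tame trajectory in a bounded region follows (3) up to $o(1)$.

*Proof of Lemma 4.4.* Take the solution $Z$ of Lemma 4.2, shifted so that $|Z(\tau)|\le\beta/4$ for $\tau\le0$. Choose $\eta\in(0,\beta/4)$ so that (3) carries the ball of radius $3\eta$ around $Z(0)$ into $\{\mu_s>R+2\}$ in bounded time. Let $t$ be the first grid time after $\log(1/\rho)/(2\lambda_r)$, and put $\omega(\tau)=\beta e^{\lambda_r(\tau-t)}$. Then $\beta\sqrt\rho/2\le\omega(0)\le\beta\sqrt\rho$.

**Trajectories that escape.** Fix jumps of total norm at most $\sqrt\rho/\log n$, and fix $y\in E_-$ with $|y|\le\beta\sqrt\rho/8$. Let $p\in E_+$ be within $\eta$ of $P_+Z(0)$.

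The right side of (10) preserves the set of paths with $|\xi|\le\omega$. Indeed, its first two terms are at most $\omega/2$ and $\omega/4$. Since $\|\mathcal G(\tau-\tau')\|\,\omega(\tau')\le\omega(\tau)$, the integral is at most
$$C\omega(\tau)\int_0^t(\omega+\rho)\,d\tau'+o(\sqrt\rho)\le\omega(\tau)/4 .$$
On paths bounded by $\beta$, the right side of (10) is also a $\frac12$-contraction in the supremum norm. So it has a fixed point $\xi$ with $|\xi|\le\omega$, which depends continuously on $p$.

The path $Z(\cdot-t)$ satisfies (10) up to an error $\eta+o(1)$. Hence $|\xi(t)-Z(0)|\le2\eta+o(1)$, and $\xi$ has margin above $R+1$ at a time $t+O(1)$. Also $|\xi|\le h^2/2$ until time $t-O(\log\log n)$. So $\xi$ escapes to $s$.

**Their probability.** Let $U\subset E_+$ be the set of the values $P_+\xi(0)$ obtained as $p$ varies. It lies in the ball of radius $\beta\sqrt\rho$. For our fixed $y$ and jumps, the smooth map $P_+\xi(0)\mapsto P_+\xi(t)$ sends $U$ onto a ball of radius $\eta$.

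We bound its Jacobian on $U$. Tangent vectors evolve by the matrix $H+Df(\xi)$, and the jumps do not affect them. The logarithmic growth rate of a $(\dim E_+)$-dimensional volume is the trace of this matrix compressed to the current tangent space. As $H$ is self-adjoint, this trace is at most $\Lambda+C(\omega+\rho)$, where $\Lambda=(\ell-1)\sum_{i\le r}\lambda_i$. The projection $P_+$ does not increase volume. So the Jacobian is $O(e^{\Lambda t})$, and
$$\operatorname{Leb}(U)\ge ce^{-\Lambda t}\ge c'\rho^{\Lambda/(2\lambda_r)} .$$

The starting point $\sqrt\rho\,\Gamma_0$ is independent of the jumps, and it has density $\Omega(\rho^{-\dim E/2})$ on the ball of radius $\sqrt\rho$. The admissible $y$ have volume $\Omega(\rho^{\dim E_-/2})$. The probability of escape is therefore at least
$$c\,\rho^{\Lambda/(2\lambda_r)-(\ell-1)r/2}=c\,\rho^\gamma.\qquad∎$$

*Proof of Lemma 4.5.* The principal trajectory is obtained by contraction, for very negative $\tau$, from the equation
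$$Z^\circ(\tau)=e^{\lambda_1\tau}v+\int_{-\infty}^\tau e^{(\tau-\tau')H}(F-H)(Z^\circ(\tau'))\,d\tau' .$$
In particular, $Z^\circ(\tau)=e^{\lambda_1\tau}v+O(e^{2\lambda_1\tau})$. Since $\psi$ is odd for $\ell=2$, the path $-Z^\circ$ is also a solution.

Let $\mathcal K$ be the compact set of the points $\pm Z^\circ(\tau)$ with $e^{\lambda_1\tau}\le2\beta$ and norm at least $\beta/2$. By hypothesis, there is $\eta\in(0,\beta/2)$ such that (3) carries every point within $\eta$ of $\mathcal K$, in bounded time, to margin above $R+2$ for $s$ or $\bar s$.

Fix $\lambda$ as in item 1. Let $\xi$ be tame, and let $\xi_\perp$ be its component orthogonal to $v$. Define the deadline $t_*=\Theta(\log n)$ by
$$e^{\lambda t_*}\big(|\xi_\perp(0)|+\sqrt\rho\big)=\eta/2 .$$
Say that $\xi$ *exits* if $|\xi(t)|>\beta$ at some grid time $t\le t_*$.

**Comparing two trajectories.** Suppose that a tame trajectory stays in the ball of radius $2\beta$ on $[0,t]$, where $t\le t_*$. Integrating the norm of (10) gives $\int_0^t|\xi|\le C\beta+C(\beta+\rho)\int_0^t|\xi|$, so $\int_0^t|\xi|=O(\beta)$. Between jumps, the difference $\Delta$ of two such trajectories therefore solves
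$$\Delta'=(H+\Xi)\Delta,\qquad\text{with }\int_0^t\|\Xi\|\le C\beta\le1/4 .$$
Let $\nu_\Delta$ be the total norm of the jumps of $\Delta$. Since $\|e^{\tau H}\|\le e^{\lambda_1\tau}$ for $\tau\ge0$, variation of constants gives
$$\big|e^{-\lambda_1t}\langle\Delta(t),v\rangle-\langle\Delta(0),v\rangle\big|\le C\beta|\Delta(0)|+2\nu_\Delta.\tag{11}$$

**A trajectory that exits also escapes.** Let $t$ be the first exit time. Then $|\xi(t)|=\beta+o(1)$, and $t\to\infty$ with $n$. Choose $\xi^\circ$ to be zero or a time shift of $\pm Z^\circ$, such that
$$\langle\xi^\circ(t),v\rangle=\langle\xi(t),v\rangle,\qquad|\xi^\circ(\tau)|\le2\beta e^{-\lambda_1(t-\tau)}\quad(\tau\le t).$$
The difference $\Delta=\xi-\xi^\circ$ solves the linear equation above with a forcing term of total norm at most $\sqrt\rho$. This term accounts for the jumps and for $F_\rho-F$.

Write (10) for $\Delta$, using the splitting $\mathbb Rv\oplus v^\perp$ in place of $E_+\oplus E_-$. The term in $p$ vanishes, and the new kernel has norm at most $e^{\lambda\tau}$ for all real $\tau$. Hence
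$$\sup_{\tau\le t}e^{-\lambda\tau}|\Delta(\tau)|\le\tfrac43\big(|\xi_\perp(0)|+2\beta e^{-\lambda_1t}+\sqrt\rho\big).$$
As $t\le t_*$ and $\lambda<\lambda_1$, this gives $|\Delta(\tau)|\le\eta e^{-\lambda(t-\tau)}$ for large $n$. So $\xi(t)$ is within $\eta$ of $\mathcal K$, and $|\xi|\le h^2/2$ until time $t-O(\log\log n)$. Thus $\xi$ escapes to $s$ or $\bar s$.

**Item 1.** Condition on $\xi_\perp(0)$ and on the jumps. Apply (11) to two tame trajectories with these data that do not exit. Here $\nu_\Delta=0$ and $\Delta(0)$ is parallel to $v$, so $|\Delta(0)|=O(e^{-\lambda_1t_*})$. The values of $\langle\xi(0),v\rangle$ with no exit thus lie in an interval of this length.

Conditionally, $\langle\xi(0),v\rangle$ is Gaussian with variance $\Theta(\rho)$. So the probability of being tame and not exiting is at most
$$C\rho^{-1/2}\,\mathbb E\Big[\big(|\xi_\perp(0)|+\sqrt\rho\big)^{\lambda_1/\lambda}\Big]=O\big(\rho^{(\lambda_1/\lambda-1)/2}\big).$$

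**Item 2.** Take $\beta$ small in terms of $\varepsilon$, and suppose that $\xi$ does not exit. Apply (11) to $\xi$ and the zero trajectory, at the last grid time $t\le t_*$. It gives $|\xi(t)|\ge\frac\varepsilon2\sqrt\rho\,e^{\lambda_1t}$. But $t\ge\log(1/\rho)/(2\lambda)-O(\log\log n)$ and $\lambda<\lambda_1$, so the right side tends to infinity. This contradicts $|\xi(t)|\le\beta$. ∎
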